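# Accuracy of Edgeworth expansions for bounded sums and kernel distribution estimators under geometric or faster strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Edgeworth expansions are established for sums of bounded, strictly stationary, strongly mixing variables with positive long-run variance, under a weak form of Cramér's condition and without any Markov assumption. If the mixing coefficients are \(O(\exp(-\lambda k^\theta))\) with \(\theta\ge1\), the two-term expansion has uniform error \(O(n^{-3/2+1/(2\theta)+\varepsilon})\) for every \(\varepsilon>0\). Geometric mixing therefore gives the one-term expansion its accuracy under independence, up to a factor \(n^\varepsilon\). The second term is valid for every \(\theta>1\), and for \(m\)-dependent sequences the error is \(O(n^{-3/2+\varepsilon})\). A one-dependent example shows that no number of further terms raises the exponent \(3/2\). The same expansions hold for the kernel estimator of a multivariate distribution function, standardized by its true mean and variance. There, Cramér's condition is replaced by density bounds and a lower bound on the largest bandwidth.

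**Keywords:** bandwidth; Cramér condition; Edgeworth expansion; kernel; \(m\)-dependence; Riesz product; strongly mixing

**Short Running Title.** Edgeworth Expansions Under Mixing

## 1. Introduction

Cons\(\text{ider}\) a strictly stationary, strongly mixing sequence of vectors \(X_i=(X_{i1},\dots,X_{id})^T\) with cumulative distribution function (cdf) \(F\). A smooth alternative to the empirical cdf \(F_n\) is the kernel estimator
\[
\hat F(x)=n^{-1}\sum_{i=1}^n\prod_{\alpha=1}^d\tilde K\Big(\frac{X_{i\alpha}-x_\alpha}{h_\alpha}\Big),\qquad \tilde K(v)=\int_v^\infty K(u)\,du, \tag{1.1}
\]
with kernel \(K\) and bandwidths \(h_1,\dots,h_d\), the largest of which is denoted by \(h_{\max}\).

For independent univariate data, \(\hat F\) was studied by Yamato (1973) and Reiss (1981), and its Edgeworth expansion by García-Soidán, González-Manteiga and Prada-Sánchez (1997). Liu and Yang (2006) showed that under geometric strong mixing \(\hat F(x)\) and \(F_n(x)\) have the same normal limit. Their proof uses the bound of Sunklodas (1984), which, like that of Tikhomirov (1980), is of order \(n^{-1/2}\) up to logarithms. Such a bound cannot detect that smoothing removes the lattice structure of \(F_n(x)\).

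Finer approximations have relied on more than mixing. Götze and Hipp (1983), Lahiri (1993) and Lahiri and Sun (2009) assume an approximate Markov property. Jirak, Wu and Zhao (2021) work with functions of independent innovations, Fernando and Liverani (2021) with spectral assumptions, and Hafouta, Pathirana and Williams (2026) with Markov chains. For \(m\)-dependent sums, Rhee (1985) assumes that the characteristic function of the whole sum is small away from the origin. Proving such smallness is the main difficulty, because mixing controls separated blocks and a sum has no gaps between its blocks.

For bounded stationary summands satisfying a weak Cramér condition, we obtain error exponent \(1\) under geometric mixing, and exponents increasing to \(3/2\) under faster mixing. We also show that \(3/2\) is the exact limit for \(m\)-dependent sequences. We know of no earlier result that reaches these exponents for all sample sizes without a structural assumption.

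The proof asks whether \(e^{\mathrm itG}\), for a block sum \(G\), can be partly predicted from neighbouring block sums. If it can, the predictor is used to cut gaps in the sum. If it cannot, the sum is compared with its shifts through an iterated Riesz product. The weights in this comparison are exponentially large, which is why exponential mixing is needed.

Several tools are classical. Riesz products are used as in Sidon's theorem (Zygmund, 1959), averaging over shifts is van der Corput's device, and the treatment of cumulants follows Saulis and Statulevičius (1991). Cantor-like arrangements of blocks appear in Merlevède, Peligrad and Rio (2009). Our examples are related to the construction of Shearer (1985).

Section 2 states the results, Section 3 contains examples, and the Appendix gives the proofs.

## 2. Asymptotic results

Let \(\alpha(k)\) be the supremum of \(|P(A\cap B)-P(A)P(B)|\) over \(A\in\sigma(X_i,i\le0)\) and \(B\in\sigma(X_i,i\ge k)\). We use the following assumptions.

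(A1) The sequence \(\{X_i\}\) is strictly stationary, and \(\alpha(k)\le K_0\exp(-\lambda_0k^\theta)\) for some \(K_0,\lambda_0>0\) and \(\theta\ge1\).

(A2) The real variables \(\xi_i=\xi(X_i)\) satisfy \(E\xi_i=0\), \(|\xi_i|\le C_0\) and \(V=\sum_{l\in\mathbb Z}E\xi_0\xi_l\ge c_0>0\).

(A3) The vector \(X_0\) has a density that is at least \(c_0\) on the cube \(x+[-c_0,c_0]^d\). Every coordinate \(X_{0\alpha}\), and every pair \((X_{0\alpha},X_{l\beta})\) with \(l\ge1\), has a density bounded by \(C_0\).

(A4) The kernel is continuous, vanishes outside \([-1,1]\) and integrates to one. Also \(h_{\max}\to0\), and \(h_{\max}\ge n^{-1+\eta}\) for some \(\eta>0\).

Geometric mixing is the case \(\theta=1\). An \(m\)-dependent stationary sequence satisfies (A1) for every \(\theta\).

Put \(S_n=\xi_1+\dots+\xi_n\) and \(\sigma_n^2=ES_n^2\), and let \(\kappa_r\) be the \(r\)-th cumulant of \(S_n/\sigma_n\). With \(\Phi,\phi\) the standard normal cdf and density, the one-term and two-term expansions are
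\[
\Psi_{1,n}(z)=\Phi(z)-\frac{\kappa_3}6(z^2-1)\phi(z),
\]
\[
\Psi_{2,n}(z)=\Psi_{1,n}(z)-\Big\{\frac{\kappa_4}{24}(z^3-3z)+\frac{\kappa_3^2}{72}(z^5-10z^3+15z)\Big\}\phi(z).
\]
Our form of Cramér's condition involves
\[
\Gamma_m(t)=\sup\big|E\big(U_-e^{\mathrm itS_m}U_+\big)\big|,
\]
where \(|U_\pm|\le1\), \(U_-\) is a function of \((X_i)_{i\le0}\), and \(U_+\) is a function of \((X_i)_{i>m}\). Finally, set
\[
\rho=\frac32-\frac1{2\theta}.
\]

**Theorem 1** *Assume (A1) and (A2), and let \(\delta,\eta,\varepsilon>0\). There is a constant \(C\), depending only on these three numbers and the constants in (A1) and (A2), such that the following hold for \(n\ge C\) and \(1\le m\le n^{1-\eta}\).*

*(i) If \(\Gamma_m(t)\le1-\delta\) for all \(|t|\ge1\), then*
\[
\sup_z\big|P(S_n\le\sigma_nz)-\Psi_{2,n}(z)\big|\le Cn^{-\rho+\varepsilon}.
\]

*(ii) If \(\xi_0+a\) is integer valued for a constant \(a\), and \(\Gamma_m(t)\le1-\delta\) for \(1\le|t|\le\pi\), then*
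\[
\sup_{y\in\mathbb Z-na}\big|P(S_n=y)-\sigma_n^{-1}\Psi_{2,n}'(y/\sigma_n)\big|\le Cn^{-\rho+\varepsilon}.
\]

For independent data, \(\Gamma_1(t)=|Ee^{\mathrm it\xi_1}|\), so the hypothesis of (i) with \(m=1\) is Cramér's condition. In general \(\Gamma_1(t)\le E|E(e^{\mathrm it\xi_1}\mid X_i,i\ne1)|\), so it follows from a conditional Cramér condition of the Götze–Hipp type.

For \(\theta=1\), part (i) gives \(\Psi_{1,n}\) an error \(O(n^{-1+\varepsilon})\). This exponent is optimal for \(\Psi_{1,n}\), since the omitted term is of order \(n^{-1}\) already under independence. For \(\theta>1\) the error of \(\Psi_{2,n}\) is \(o(n^{-1})\), so its second term is valid.

Because the bound is uniform, \(\xi\) may depend on \(n\), as it does in (1.1). In that case smoothing supplies the Cramér condition.

**Theorem 2** *Under (A1), (A3) and (A4), for every \(\varepsilon>0\),*
\[
\sup_z\Big|P\Big\{\frac{\hat F(x)-E\hat F(x)}{\{\operatorname{var}\hat F(x)\}^{1/2}}\le z\Big\}-\Psi_{2,n}(z)\Big|=O(n^{-\rho+\varepsilon}),
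\]
*where \(\Psi_{2,n}\) is formed from the cumulants of the standardized estimator.*

The proof shows that \(V(x)=\sum_l\operatorname{cov}(I\{X_0\le x\},I\{X_l\le x\})\) is positive. The bound is uniform over sequences with the same constants in (A1) and (A3) and a common lower bound for \(V(x)\).

For \(m\)-dependent data both theorems give \(O(n^{-3/2+\varepsilon})\). Longer expansions cannot improve this exponent.

**Theorem 3** *(i) Let \(d=1\) and \(x=1/2\), and assume (A4) with \(K\) symmetric. For each large \(n\) there is a stationary one-dependent sequence, any \(n-1\) terms of which are independent and uniform on \([0,1]\), under which the cdf of \(\hat F(x)\) is at uniform distance at least \(cn^{-3/2}\) from its cdf under independence. Here \(c>0\) does not depend on \(n\).*

*(ii) There is a single stationary one-dependent sequence \(\{\xi_i\}\) satisfying (A2) and*
\[
\sup_{|t|\ge1}E\big|E(e^{\mathrm it\xi_0}\mid\xi_i,i\ne0)\big|<1,
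\]
*for which no Edgeworth expansion of fixed length has uniform error \(O(n^{-3/2-c})\) for any \(c>0\).*

In (i), the two laws of \(\hat F(x)\) share their first \(n-1\) cumulants, and hence their Edgeworth expansions. We do not determine whether \(\rho\) is the best exponent for \(\Psi_{2,n}\) at a given finite \(\theta\). In particular, the validity of the second term at \(\theta=1\) remains open.

## 3. Examples

### 3.1 Two-sided error probabilities

Assume geometric mixing, (A3) and (A4). Put \(s_n^2=\operatorname{var}\hat F(x)\) and \(\beta_n=\{E\hat F(x)-F(x)\}/s_n\). The skewness term in \(\Psi_{1,n}\) is even in \(z\), so Theorem 2 gives, uniformly in \(z\ge0\),
\[
P\{|\hat F(x)-F(x)|\le zs_n\}=2\Phi(z)-1+O(\beta_n^2+n^{-1+\varepsilon}).
\]
If \(K\) is symmetric, \(F\) has bounded second derivatives and \(h_{\max}\le n^{-1/2}\), the remainder is \(O(n^{-1+\varepsilon})\). By contrast, \(nF_n(x)\) is integer valued with variance \(O(n)\), so it has an atom of mass at least \(cn^{-1/2}\). The corresponding uniform remainder for \(F_n(x)\) is therefore at least of order \(n^{-1/2}\).

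### 3.2 A one-dependent example

Let \(P_0\) be a probability law, and let \(\zeta\) be a function with \(|\zeta|=1\) and \(\int\zeta\,dP_0=0\). Fix \(n\ge3\). For an interval \(I\) of \(n\) integers, and any finite integer interval \(J\), put
\[
\psi_I=\frac1{4n}\operatorname{Re}\prod_{i\in I}\zeta(x_i),\qquad D_J=\sum_{\mathcal I}\prod_{I\in\mathcal I}\psi_I. \tag{3.1}
\]
The sum runs over all families \(\mathcal I\) of disjoint such intervals in \(J\), including the empty family.

Lemma A.10 shows that the \(D_J\) are the densities, relative to \(P_0^{J}\), of a stationary one-dependent sequence in which any \(n-1\) terms are independent. Yet \(n\) consecutive terms have density \(1+\psi_I\). With \(\zeta=e^{\mathrm it\xi}\), the law of \(S_n\) is multiplied by \(1+\cos(tS_n)/(4n)\), an oscillation that no cumulant of fixed order detects.

## Appendix

### A.1 Preliminaries

Constants \(c,C\) may change between occurrences, and \(n\) is large. A quantity is *negligible* if it is \(O(n^{-A})\) for every fixed \(A\). A variable *lives on* an integer interval if it is a function of the \(X_i\) indexed by that interval. Write \(T\) for the shift, \(S(a,b]=\sum_{a<i\le b}\xi_i\) and \(\varphi_n(t)=Ee^{\mathrm itS_n}\). In A.1 and A.2 we assume (A1) and (A2).

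Complex variables bounded by one that live on intervals at distance at least \(g\) have covariance at most \(16\alpha(g)\) in modulus (Ibragimov and Linnik, 1971, Chapter 17).

We also use *decoupling*. Suppose \(Y_1,\dots,Y_k\) live on successive intervals at distances at least \(g\), and each takes at most \(e^H\) values. Making them independent changes each joint point probability by at most \(k\alpha(g)\). It therefore changes \(Ef(Y_1,\dots,Y_k)\) by at most
\[
ke^{kH}\alpha(g)\sup|f|. \tag{A.1}
\]

**Lemma A.1** *We have \(\sigma_n^2=nV+O(1)\). For every \(r\ge2\), the \(r\)-th cumulant of \(S_n\) is at most \(n(Cr)^{3r}\) in modulus. Consequently \(ES_n^{2r}\le C_rn^r\).*

**Proof.** The first claim follows from the covariance inequality. Consider the joint cumulant of \(\xi_{i_1},\dots,\xi_{i_r}\), and let \(k\) be the largest spacing between the ordered indices. If \(k\ge1\), the cumulant vanishes when the two sides of this spacing are made independent. Its expression through moments, with \(\sum_\pi|\pi|!\le r^r\) for partitions \(\pi\) of \(r\) objects, bounds it by \((Cr)^re^{-\lambda_0k}\). This bound also holds for \(k=0\). There are at most \(r!\,n(k+1)^r\) such tuples, and summing over \(k\) gives the second claim. Expressing moments through cumulants gives the third. □

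**Lemma A.2** *(a) \(\Gamma_m(t)\) is even in \(t\) and nonincreasing in \(m\). For integers \(q\ge1\), \(1-\Gamma_m(qt)\le q^2\{1-\Gamma_m(t)\}\).*

*(b) There are \(t_0,\delta_0\in(0,1)\) such that \(\Gamma_m(t)\le1-\delta_0\) whenever \(0<|t|\le t_0\) and \(m\ge t^{-2}\).*

*(c) If \(\Gamma_m(t)\le1-\delta\) and \(U_\pm\) are as in its definition, then*
\[
|E(U_-e^{\mathrm itS_m}U_+)|\le(1-\delta^2/32)\|U_-\|_2\|U_+\|_2+16\alpha(m).
\]

**Proof.** (a) Evenness follows by conjugation, and monotonicity by absorbing a summand into \(U_+\). The supremum may be restricted to \(|U_\pm|=1\), with the expectation real and nonnegative. Now use \(1-\operatorname{Re}z^q\le q^2(1-\operatorname{Re}z)\) for \(|z|=1\).

(b) Deleting \(k\) summands at each end gives
\[
\Gamma_{g+2k}(t)\le|\varphi_g(t)|+2\min_{|z|=1}E|e^{\mathrm itS_k}-z|+32\alpha(k). \tag{A.2}
\]
Take \(g=\lfloor c_1t^{-2}\rfloor\) and \(k=\lceil|t|^{-1/2}\rceil\). Symmetrization and Lemma A.1 give \(|\varphi_g(t)|^2\le1-t^2\sigma_g^2+Ct^4g^2\). This is at most \(1-c_0c_1/4\) if first \(c_1\), and then \(|t|\), is small. The other terms in (A.2) tend to zero with \(t\).

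(c) Put \(x_\pm=\|U_\pm\|_2\) and \(a_\pm=E|U_\pm|\). The left side is at most \(a_-a_++16\alpha(m)\). This suffices if either \(|U_\pm|\) has standard deviation at least \(\delta x_\pm/4\). Otherwise \(E\big||U_-U_+|-a_-a_+\big|\le\delta x_-x_+/2\). Replacing the moduli of \(U_\pm\) by \(a_\pm\) then gives the bound \((1-\delta/2)x_-x_+\). □

### A.2 Proof of Theorem 1

Round \(\xi_i\) to a multiple of \(\exp(-\log^2n)\) and center it again. This changes \(\varphi_m(t)\) and \(\Gamma_m(t)\) negligibly for \(m\le n\) and \(|t|\le n^3\), and preserves the assumptions with slightly different constants. A sum over a given interval of length at most \(n\) then takes at most \(\exp(2\log^2n)\) values. In the lemmas of this subsection the variables are rounded, except that Lemma A.5 holds with or without rounding.

**Lemma A.3** *Suppose \(\Gamma_w(t)\le1-\delta\), \(H\ge\log^3n\) and \(\alpha(w)\le e^{-H\log n}\). Let \(u\) live on \((-w,0]\) and \(v\) on \((0,w]\), each taking at most \(e^H\) values. Then for \(w\le\ell\le n\),*
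\[
E\big|E(e^{\mathrm itS_\ell}\mid u,v\circ T^\ell)\big|\le C(w/\ell)^c,
\]
*where \(c,C\) depend only on \(\delta\).*

**Proof.** We may assume \(\ell\ge4w\). Write \(u_a=u\circ T^a\) and \(v_a=v\circ T^a\). For a suitable function \(|\psi|\le1\), the left side is the common mean of
\[
\Theta_a=\psi(u_a,v_{a+\ell})e^{\mathrm itS(a,a+\ell]}.
\]
Put \(m_k=4^{k+1}w\), \(\mathcal A_0=\{0\}\) and \(\mathcal A_{k+1}=\mathcal A_k\cup(\mathcal A_k+m_k)\). Then \(\max\mathcal A_k\le m_k/3\). With tildes denoting an independent copy of the sequence, define
\[
A_k=2^{-k}\sum_{a\in\mathcal A_k}\psi(u_a,\tilde v_a)e^{\mathrm it(\tilde S_a-S_a)}.
\]
If \(m_k\le\ell\) and \(a,a'\in\mathcal A_k\), the interval \((\ell/3,\ell]\) cancels from \(\Theta_a\overline{\Theta}_{a'}\). By (A.1),
\[
|E\Theta_0|^2\le E\Big|2^{-k}\sum_{a\in\mathcal A_k}\Theta_a\Big|^2\le E|A_k|^2+O(n^{-2}).
\]

Shifting both copies, we have
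\[
A_{k+1}=\tfrac12\big\{A_k+e^{\mathrm it(\tilde S_{m_k}-S_{m_k})}A_k\circ T^{m_k}\big\}.
\]
Given the independent copy, \(A_k\) lives to the left of \((m_k-2w,m_k-w]\), and \(A_k\circ T^{m_k}\) lives to its right. Apply Lemma A.2(c) conditionally to the cross term, and then the Cauchy–Schwarz inequality. This gives
\[
E|A_{k+1}|^2\le(1-\delta^2/64)E|A_k|^2+8\alpha(w).
\]
Iterate up to the largest \(k\) with \(m_k\le\ell\). □

**Lemma A.4** *Fix \(\varepsilon\in(0,1)\), put \(w=\lfloor n^{1-\varepsilon}\rfloor\), and suppose \(\Gamma_w(t)\le1-\delta\). Partition an interval of length at most \(w\) into subintervals. Let \(G\) be the sum over one of them, of length \(g\), and let \(u,v\) be the possibly empty vectors of sums to its left and right. Suppose \(u,v\) each take at most \(e^H\) values, where \(H\ge\log^3n\) and \(\alpha(g)\le e^{-H\log n}\). If*
\[
E|E(e^{\mathrm itG}\mid u,v)|\ge(2\log n)^{-1},
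\]
*then \(\varphi_n(t)\) is negligible, uniformly under these conditions.*

**Proof.** There is a variable \(\Theta=\psi(u,v)e^{-\mathrm itG}\) with \(E\Theta=1\) and \(|\Theta|\le2\log n\). Fix an integer \(r\). Place translates \(\Theta_a\) inside \((0,n]\) at spacing \(\lceil n^{1-\varepsilon/2}\rceil\), in \(2r\) consecutive groups of \(\lfloor n^{\varepsilon/2}/(4r)\rfloor\) each. Let \(A_i\) be the average over group \(i\). The covariance inequality gives \(E|1-A_i|\le Cn^{-\varepsilon/4}\log n\). Expand
\[
\varphi_n(t)=E\Big[e^{\mathrm itS_n}\prod_{i=1}^{2r}\{A_i+(1-A_i)\}\Big].
\]
A term with at least \(r\) factors \(1-A_i\) is \(O(n^{-r\varepsilon/4}\log^{2r}n)\), again by the covariance inequality.

Every other term is a linear combination, with bounded total absolute weight, of quantities \(E(e^{\mathrm itS_n}\prod_{a\in B}\Theta_a)\) with \(r\le|B|\le2r\). In such a product the translates of \(G\) cancel. This leaves \(|B|+1\) pieces separated by gaps of length \(g\).

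For each piece, consider its sum together with the translates of \(u,v\) living on it. By (A.1), these collections may be made independent. Now condition on all the translates of \(u,v\). The conditional expectations of the phases factorize, and each inner piece contributes a factor \(Cn^{-c\varepsilon/2}\) by Lemma A.3. The term is thus \(O(n^{-c\varepsilon(r-1)/2}\log^{2r}n)\). Since \(r\) is arbitrary, the lemma follows. □

**Lemma A.5** *Fix \(A,c>0\).*

*(a) Uniformly for \(|z|\le\sigma_nn^{-c}\),*
\[
\varphi_n(z/\sigma_n)=e^{-z^2/2}\Big\{1+\frac{\kappa_3(\mathrm iz)^3}{6}+\frac{\kappa_4(\mathrm iz)^4}{24}+\frac{\kappa_3^2(\mathrm iz)^6}{72}+z^3\Pi_n(z)\Big\}+O(n^{-A}),
\]
*where \(\Pi_n\) is a polynomial of bounded degree with coefficients \(O(n^{-3/2})\).*

*(b) Fix a smooth symmetric probability density \(\omega\) supported on \([-1,1]\), and put \(\omega_r(y)=\omega(y/r)/r\). Let \(q_n\) be the \(N(0,\sigma_n^2)\) density. Uniformly in \(y\in\mathbb R\) and \(n^c\le r\le n^{1/2-c}\),*
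\[
E\omega_r(S_n-y)=\{1+o(1)\}q_n(y)+O(n^{-A}).
\]

**Proof.** (a) Put \(R=2\lceil n^{1/20}\rceil\) and \(P(z)=\sum_{k=2}^R\kappa_kz^k/k!\). For complex \(|z|\le R^{1/2}\) and \(3\le k\le R\), Lemma A.1 gives
\[
|\kappa_kz^k/k!|\le n(Ck^2|z|n^{-1/2})^k\le n(Cn^{-3/8})^k. \tag{A.3}
\]
Hence \(|e^{P}|\le e^{R/2+1}\) on this disc, and its \(k\)-th Taylor coefficient is at most \(e^{R/2+1}R^{-k/2}\) in modulus. For \(k\le R\) that coefficient equals \(E(S_n/\sigma_n)^k/k!\). Since \(R\) is even, Taylor's formula shows that \(\varphi_n(z/\sigma_n)-e^{P(\mathrm iz)}\) is negligible for real \(|z|\le n^{1/50}\). By (A.3), we may truncate \(P(\mathrm iz)+z^2/2\), and then its exponential series, at fixed orders with error \(O(n^{-A})\). This proves (a) in that range.

In the remaining range the stated main term is negligible. So is \(\varphi_n(z/\sigma_n)\), by Lemma A.4 with \(\varepsilon=1/50\), \(g=\lceil\log^5n\rceil\), \(H=\log^3n\) and \(u,v\) empty. Its hypotheses follow from Lemma A.2(b) and \(|\varphi_g(t)|\ge1-Cg|t|\).

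(b) In the Fourier inversion formula, frequencies beyond \(n^{-c/2}\) contribute negligibly because \(\omega\) is smooth. By (a), the expectation is, up to \(O(n^{-A})\), the convolution of \(\omega_r\) with \(q_n(y)\{1+n^{-1/2}P_n(y/\sigma_n)\}\). Here \(P_n\) is a polynomial with bounded degree and coefficients. This convolution is \(\{1+o(1)\}q_n(y)\) for \(|y|\le\sigma_n\log n\). Elsewhere both it and \(q_n\) are negligible. □

We now set up the main induction. Fix \(\varepsilon\in(0,1/4)\), an integer \(p\ge1+2/\varepsilon\), and a large integer \(b\) to be chosen in Lemma A.7. Put \(L=n^{1/(2\theta)}\), \(\gamma=\varepsilon/(4\theta)\) and
\[
H_j=(2b)^j\log^3n,\quad g_j=\lceil(H_j\log^2n)^{1/\theta}\rceil,\quad \ell_j=(4b)^j\lceil n^\varepsilon\rceil,\quad r_j=n^\gamma g_j^{1/2}.
\]
Let \(J\) be the largest integer with \(\ell_J\le n^{1-\varepsilon}\). For \(j\le J\),
\[
\alpha(g_j)\le e^{-H_{j+1}\log n},\qquad g_j\le\ell_j,\qquad n^\gamma\le r_j\le n^{-\gamma/2}\min(L,\ell_j^{1/2}). \tag{A.4}
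\]
By (A.1), decoupling across a bounded number of gaps of length \(g_j\) has negligible cost whenever the integrand and the numbers of values are at most \(e^{CH_j}\). Every decoupling in Lemmas A.6 and A.7 is of this kind, and all estimates are uniform in \(j\).

Define partitions \(\mathcal P_j\) of intervals \((0,s_j]\), starting with \(s_0=0\) and the empty partition. The partition \(\mathcal P_{j+1}\) consists of \(b\) consecutive *cells*. Each cell contains, in order, a translate of \(\mathcal P_j\), a gap of length \(g_j\), a *spacer* of length \(\ell_j\), and a second gap of length \(g_j\). By induction, \(s_j\le\ell_j\) and \(|\mathcal P_j|+3\le3(2b)^j\).

Let \(U\) be the vector of sums over \(\mathcal P_j\), let \(\mu_j\) be its law, and put \(U'=U\circ T^n\). The vector \(U\) takes at most \(e^{H_j}\) values. Write \(\Sigma u\) for the sum of the coordinates of \(u\). For a complex function \(\tau(u,u')\), define its *marginals* and its norm by
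\[
a_\tau(u)=\sum_{u'}|\tau(u,u')|\mu_j(u'),\qquad a'_\tau(u')=\sum_u|\tau(u,u')|\mu_j(u),
\]
\[
\|\tau\|_j=\max\big\{\|a_\tau\|_{L^p(\mu_j)},\ \|a'_\tau\|_{L^p(\mu_j)},\ e^{-2H_j}\sup|\tau|\big\}.
\]
Call \(\tau\) *admissible* if it vanishes whenever \(|\Sigma u'-\Sigma u|>5br_j\).

Let \(\mathcal C\) be the set of functions \(\chi\) with \(\|\chi\|_1\le1\) whose Fourier transforms vanish outside \([-1/L,1/L]\). They are entire and bounded by one on \(\mathbb R\). By Bernstein's inequality, \(L^k\chi^{(k)}\in\mathcal C\) for all \(k\). For a fixed frequency \(t\), put
\[
B_j=\sup\big|E\{\tau(U,U')e^{\mathrm itS_n}\chi(S_n)\}\big|,
\]
the supremum being over \(\chi\in\mathcal C\) and admissible \(\tau\) with \(\|\tau\|_j\le1\). Our aim is to bound \(B_0=\sup_{\chi\in\mathcal C}|Ee^{\mathrm itS_n}\chi(S_n)|\).

**Lemma A.6** *\(B_J\le Cn^{-1/2}\).*

**Proof.** Write \(S_n=\Sigma U+G+Z+G'\), where \(G,G'\) are the sums over the first and last \(g_J\) indices of \((s_J,n]\). By Lemma A.1 and (A.4), \(P(|G|>L/2)\) is negligible. Decoupling \((U,G)\) from \(U'\) and applying Hölder's inequality shows that \(E|\tau|I\{|G|>L/2\}\) is negligible. The same holds for \(G'\).

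Off these two events, \(|\chi(S_n)|\le\chi^*(\Sigma U+Z)\), where
\[
\chi^*(y)=\int_{y-L}^{y+L}\{|\chi(v)|/(2L)+|\chi'(v)|\}\,dv.
\]
Integrating Lemma A.5(b), with \(r=L^{1/2}\), gives \(\sup_yP(|Z-y|\le L)\le CLn^{-1/2}\). Thus \(\sup_yE\chi^*(y+Z)\le Cn^{-1/2}\). Decouple \(U,Z,U'\) and use \(\|a_\tau\|_1\le1\). □

**Lemma A.7** *Let \(j<J\). Suppose that the sum \(G\) over the first gap of each cell of \(\mathcal P_{j+1}\) satisfies*
\[
E\big|E(e^{\mathrm itG}\mid\text{all other sums over }\mathcal P_{j+1})\big|\le1/\log n. \tag{A.5}
\]
*If \(b\) is large enough, depending only on \(p\) and \(\varepsilon\), then*
\[
B_j\le(4b)^{-1+\varepsilon}B_{j+1}+O(n^{-3}).
\]

**Proof.** Fix \(\chi\in\mathcal C\) and an admissible \(\tau\) with \(\|\tau\|_j\le1\). Let \(\mathcal L\) be the corresponding expectation in the definition of \(B_j\). Drop the subscript \(j\) from \(\mu,H,g,\ell,r\).

Let \(\mathbf U\) be the vector of sums over \(\mathcal P_{j+1}\). Cell \(i\) is an interval \((k_i,k_{i+1}]\) and contributes \((U_i,G_i,Z_i,G_i^*)\), in the order described above. Primes denote shifts by \(n\). Put \(W_i=S(k_i,k_i+n]\) for \(1\le i\le b+1\). Then \(W_1=S_n\) and
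\[
W_{i+1}-W_i=(\Sigma U_i'+G_i'+Z_i'+G_i^{*\prime})-(\Sigma U_i+G_i+Z_i+G_i^*). \tag{A.6}
\]
By stationarity,
\[
\mathcal L=E\{\tau(U_i,U_i')e^{\mathrm itW_i}\chi(W_i)\},\qquad 1\le i\le b. \tag{A.7}
\]
We shall express the sum of these \(b\) expectations through one function of level \(j+1\) whose norm is much smaller than \(b\). Write \(E'\) for integration over \(\mathbf U'\) with respect to \(\mu_{j+1}\), with \(\mathbf U\) held fixed.

*Step 1: weights.* Put \(\Lambda=b^{1/(p-1)}\). Split \(\tau=\tau^0+\tau^1\), where
\[
\tau^0=\tau I\{a_\tau(u)\le\Lambda,\ a'_\tau(u')\le\Lambda\}.
\]
Both marginals of \(\tau^1\) have \(L^p\) norm at most one and mean at most \(2\Lambda^{1-p}=2/b\).

The symmetric function \(\{|\tau^0(u,u')|+|\tau^0(u',u)|\}/(2\Lambda)\) has marginals at most one. For every \(u\) with \(\mu(u)\ge e^{-2H}\), increase its value at \((u,u)\) until the marginal at \(u\) equals one. The resulting function \(N\) is symmetric and admissible, with \(N\le2e^{2H}\) and \(|\tau^0|\le2\Lambda N\).

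Put \(z^*=7\sigma_\ell(\log n)^{1/2}\) and
\[
Q_i=\frac{\omega_r(\Sigma U_i'+Z_i'-\Sigma U_i-Z_i)}{q_\ell(Z_i)}I\{|Z_i|\le2z^*\},\qquad M_i=N(U_i,U_i')Q_i.
\]
Then \(Q_i\le n^{100}\). Call \(U_i\) *regular* if \(\mu(U_i)\ge e^{-2H}\), a spacer sum regular if its modulus is at most \(z^*\), and a gap sum \(G_i\) or \(G_i^*\) regular if its modulus is at most \(r\). Use the same terms for primed variables.

Let \(\mathcal E\) be the event that one of these \(8b\) variables is irregular. Then \(P(\mathcal E)=O(n^{-20})\). For the three types of variable this follows, respectively, from counting values, from integrating Lemma A.5(b), and from Lemma A.1.

Suppose \(|\Sigma U_i'-\Sigma U_i|\le5br\). Where \(Q_i\ne0\), we have \(|Z_i'-Z_i|\le6br\), so \(q_\ell(Z_i')/q_\ell(Z_i)=1+o(1)\) by (A.4). Lemma A.5(b) now shows that the integral of \(Q_i\) over either spacer sum is at most \(1+o(1)\). It equals \(1+o(1)\) when the other spacer sum is regular.

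For a set \(I\) of cells put \(M_I=\prod_{l\in I}M_l\), and let \(M\) be the product over all cells. Decouple the \(U_l',Z_l'\) and integrate the \(Z_l'\) first. This gives
\[
E'M_I\le1+o(1),\qquad E'M_I=1+o(1)\ \text{ if }U_l,Z_l\text{ are regular for all }l\in I. \tag{A.8}
\]
The same holds with primed and unprimed variables exchanged.

*Step 2: tests.* Define
\[
T_i=\tau(U_i,U_i')e^{\mathrm itW_i}Q_i\prod_{l\ne i}M_l,
\]
and define \(T_i^1\) in the same way with \(\tau^1\). A *test* is a variable \(\Theta=e^{\mathrm itW_1}\vartheta(\mathbf U,\mathbf U')\) with \(|\Theta|\le C(M+\sum_i|T_i|)\). Write \(\|\Theta\|=\|\vartheta\|_{j+1}\).

By (A.6), \(T_i\) and \(T_i^1\) are tests. The integration leading to (A.8) shows that every test has bounded norm. Also \(\sup|\Theta|\le e^{3bH}\), so the third entry in its norm is \(o(1)\).

The event \(\mathcal E\) is the union of an event depending on \(\mathbf U\) and one depending on \(\mathbf U'\). Decoupling these vectors and applying Hölder's inequality gives
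\[
E|\Theta|I_{\mathcal E}+E|\tau(U_i,U_i')|I_{\mathcal E}=O(n^{-3}). \tag{A.9}
\]

Where \(\Theta I_{\mathcal E^c}\ne0\), every \(Q_l\) is nonzero. Hence (A.6) gives \(|W_i-W_1|\le5br\) for \(i\le b+1\). In particular, \(\vartheta I_{\mathcal E^c}\) is admissible at level \(j+1\). Expand
\[
\chi(W_i)=\sum_{k\ge0}\frac{(W_i-W_1)^k}{k!}\chi^{(k)}(W_1).
\]
The \(k\)-th term contributes at most \((5br/L)^k\|\Theta\|B_{j+1}/k!\) to \(E\Theta I_{\mathcal E^c}\chi(W_i)\), and \(r/L\to0\).

Write \(y\approx y'\) if \(|y-y'|\le o(1)B_{j+1}+O(n^{-3})\). We have shown that every test satisfies
\[
|E\Theta\chi(W_1)|\le\|\Theta\|B_{j+1}+O(n^{-3}),\qquad E\Theta\chi(W_i)\approx E\Theta\chi(W_1). \tag{A.10}
\]

*Step 3: the weights preserve the expectation.* The variables in \(T_i\chi(W_i)\) form three groups, separated by gaps of length \(g\):

- the left group \((U_l,Z_l)_{l<i}\);
- the middle group, consisting of \((U_l,Z_l)_{l\ge i}\), \((U_l',Z_l')_{l<i}\), \(U_i'\) and \(W_i\);
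- the right group, consisting of \(Z_i'\) and \((U_l',Z_l')_{l>i}\).

Let \(m_i\) be the integral of \(Q_i\prod_{l\ne i}M_l\) over independent left and right groups. It does not involve \(W_i\). Let \(\mathcal G_i\) be the event that \(\tau(U_i,U_i')\ne0\) and that all the \(U\)'s and \(Z\)'s of the middle group are regular. By Step 1, \(m_i=1+o(1)\) on \(\mathcal G_i\). Decoupling, (A.7) and (A.9) give
\[
E\{T_iI_{\mathcal G_i}m_i^{-1}\chi(W_i)\}=\mathcal L+O(n^{-3}).
\]
The test \(T_iI_{\mathcal G_i}(m_i^{-1}-1)\) has norm \(o(1)\). By (A.9) and (A.10),
\[
ET_i\chi(W_1)\approx\mathcal L. \tag{A.11}
\]

*Step 4: the Riesz product.* With the convention \(0/0=0\), put
\[
Y_i=\frac{\tau^0(U_i,U_i')}{4\Lambda N(U_i,U_i')}e^{\mathrm itW_i},
\]
so that \(|Y_i|\le1/2\). For a pattern \(\nu\in\{-1,0,1\}^b\), let \(Y^\nu\) be the product whose \(i\)-th factor is \(\overline Y_i\), \(1\) or \(Y_i\) according as \(\nu_i\) is \(-1\), \(0\) or \(1\). Put \(R_k=\sum_{\Sigma\nu=k}Y^\nu\). These are the Fourier coefficients of the nonnegative function
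\[
s\mapsto\prod_{i=1}^b(1+e^{\mathrm is}Y_i+e^{-\mathrm is}\overline Y_i).
\]
Hence \(|R_1|\le R_0\). Let \(\mathcal N\) be the set of patterns with \(\Sigma\nu=1\) and more than one nonzero entry. Then
\[
\sum_iT_i=\sum_iT_i^1+4\Lambda MR_1-4\Lambda\sum_{\nu\in\mathcal N}MY^\nu, \tag{A.12}
\]
and every term here is a test.

Consider a nonzero pattern \(\nu\) with \(\Sigma\nu=0\), supported in a set \(I\) of consecutive cells. By (A.6), \(M_IY^\nu\) depends only on the primed and unprimed sums in these cells. It does not involve the second gap of the last cell. We claim that
\[
\Xi=E'(M_IY^\nu)\quad\text{satisfies}\quad|\Xi|\le2,\qquad E|\Xi|\le2/\log n. \tag{A.13}
\]
The first bound is (A.8). For the second, let \(l\) be the first index with \(\nu_l\ne0\). The variable \(G_l'\) enters \(M_IY^\nu\) only through the factor \(e^{-\mathrm it\nu_lG_l'}\). Let \(\beta(\mathbf U')\) be the modulus of the conditional mean of this factor given the other coordinates of \(\mathbf U'\). Then \(|\Xi|\le E'(M_I\beta)\). Integrating over \(\mathbf U\) first, and using (A.8) and (A.5), proves the claim. It also holds with primed and unprimed variables exchanged.

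In particular \(\|\Xi\|_p=o(1)\). Expanding \(R_0\), which has a bounded number of terms, and using \(|R_1|\le R_0\), we obtain
\[
\|MR_1\|\le1+o(1). \tag{A.14}
\]
The marginals of \(\sum_iT_i^1\) are at most \(2\sum_ia_{\tau^1}(U_i)+o(1)\) and its primed analogue. After decoupling, Rosenthal's (1970) inequality for nonnegative independent variables gives
\[
\Big\|\sum_iT_i^1\Big\|\le C_p\{b\cdot(2/b)+b^{1/p}\}. \tag{A.15}
\]

*Step 5: the remaining patterns.* We show that
\[
E\{MY^\nu\chi(W_1)\}\approx0,\qquad\nu\in\mathcal N. \tag{A.16}
\]
Let \(i\) be the first index with \(\nu_1+\dots+\nu_i=1\). The entries before \(i\) sum to zero, and so do those after \(i\). At least one of these two parts is a nonzero pattern. Let \(I\) be the corresponding set of cells, \(\{1,\dots,i-1\}\) or \(\{i+1,\dots,b\}\). Factor \(MY^\nu=\Theta_0\Theta_1\), where \(\Theta_1\) contains the factors indexed by \(I\). By (A.10), we may replace \(\chi(W_1)\) by \(\chi(W_i)\).

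Suppose \(I=\{i+1,\dots,b\}\). The primed sums of the cells in \(I\) do not enter \(\Theta_0\chi(W_i)\). The second primed gap of cell \(i\) separates them from all the other variables in \(\Theta_0\Theta_1\chi(W_i)\).

Put \(\Xi=E'\Theta_1\) and \(m_I=E'M_I\). Let \(\mathcal G\) be the event that \(U_l,Z_l\) are regular for all \(l\in I\). By (A.9) and two decouplings across that gap, the three quantities
\[
E\{\Theta_0\Theta_1\chi(W_i)\},\qquad E\{\Theta_0I_{\mathcal G}\Xi\,\chi(W_i)\},\qquad E\{\Theta_0M_II_{\mathcal G}m_I^{-1}\Xi\,\chi(W_i)\}
\]
differ by \(O(n^{-3})\). The test in the last expectation is bounded by \(2M|\Xi|\). By (A.8) and (A.13), both its marginals are bounded and have mean \(o(1)\). Its norm is therefore \(o(1)\), and (A.10) gives (A.16).

If \(I=\{1,\dots,i-1\}\), the unprimed sums of the cells in \(I\) do not enter \(\Theta_0\chi(W_i)\). The second unprimed gap of cell \(i-1\) separates those occurring in \(\Theta_1\) from all the other variables. The same argument applies with primed and unprimed variables exchanged.

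Finally, multiply (A.12) by \(\chi(W_1)\) and take expectations. From (A.10), (A.11) and (A.14)–(A.16),
\[
b|\mathcal L|\le C_pb^{1/(p-1)}B_{j+1}+O(n^{-3}),
\]
where \(C_p\) depends only on \(p\). Since \(1/(p-1)\le\varepsilon/2\), it suffices to choose \(b\) with \(C_pb^{-1+\varepsilon/2}\le(4b)^{-1+\varepsilon}\). □

**Lemma A.8** *Put \(w=\lfloor n^{1-\varepsilon}\rfloor\). If \(\Gamma_w(s)\le1-\delta\) whenever \(|s-t|\le1/L\), then*
\[
\sup_{\chi\in\mathcal C}|Ee^{\mathrm itS_n}\chi(S_n)|\le Cn^{-3/2+3\varepsilon}.
\]

**Proof.** Suppose (A.5) holds at every level \(j<J\). Since \((4b)^J\ge cn^{1-2\varepsilon}\), Lemmas A.6 and A.7 give
\[
B_0\le Cn^{-(1-2\varepsilon)(1-\varepsilon)-1/2}\le Cn^{-3/2+3\varepsilon}.
\]

Otherwise (A.5) fails for some gap at some level \(j\). Replacing \(t\) by \(s\) with \(|s-t|\le1/L\) changes its left side by at most \(E|G|/L=o(1/\log n)\). Lemma A.4, with \(g=g_j\) and \(H=H_{j+1}\), shows that \(\varphi_n(s)\) is negligible for all these \(s\). Fourier inversion of \(\chi\) completes the proof. □

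**Proof of Theorem 1.** We may take \(\varepsilon<\min(\eta,1/4)\). Put \(w=\lfloor n^{1-\varepsilon}\rfloor\).

(i) Use Lemma A.2(b) for \(|t|\le t_0\), and Lemma A.2(a) with \(q=\lceil1/|t|\rceil\) for \(t_0\le|t|\le1\). Together with the hypothesis, they give \(\Gamma_w(t)\le1-\delta'\) for all \(|t|\ge n^{-1/4}\), with \(\delta'>0\) fixed.

Let \(\hat\Psi\) be the Fourier–Stieltjes transform of \(\Psi_{2,n}(\cdot/\sigma_n)\). The smoothing inequality with Fejér's kernel (Feller, 1971, XVI.3, Lemma 1) bounds the error in (i) by
\[
C\sup_y\Big|\int e^{-\mathrm ity}\{\varphi_n(t)-\hat\Psi(t)\}\frac{(1-|t|/n^2)_+}{t}\,dt\Big|+O(n^{-2}).
\]
Insert the partition of unity \(\sum_{k\in\mathbb Z}(1-|Lt-k|)_+=1\).

The terms with \(|k|\le\lceil L^{1/2}\rceil\) involve only \(|t|\le3L^{-1/2}\). They contribute \(O(n^{-3/2})\) in total, by Lemma A.5(a) and the bound \(|\varphi_n-\hat\Psi|\le Cnt^2\) near zero. In the other terms \(|t|\ge n^{-1/4}\), so the total contribution of \(\hat\Psi\) is negligible. So is the effect of rounding.

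For these other \(k\), the function
\[
f_k(t)=(1-|Lt-k|)_+(1-|t|/n^2)_+/t
\]
is supported on an interval of length \(2/L\), with \(|f_k|\le CL/|k|\) and \(|f_k'|\le CL^2/|k|\). Put \(\chi_k(v)=\int f_k(k/L+s)e^{\mathrm isv}ds\). By the Cauchy–Schwarz inequality and Plancherel's theorem,
\[
\|\chi_k\|_1\le C\big(L^{1/2}\|f_k\|_2+L^{-1/2}\|f_k'\|_2\big)\le CL/|k|.
\]
The class \(\mathcal C\) is translation invariant, so Lemma A.8 gives
\[
\Big|\int e^{-\mathrm ity}\varphi_n(t)f_k(t)\,dt\Big|=\big|Ee^{\mathrm ikS_n/L}\chi_k(S_n-y)\big|\le\frac{CL}{|k|}n^{-3/2+3\varepsilon}.
\]
Summing over \(|k|\le Ln^2+1\) gives \(O(n^{-\rho+3\varepsilon}\log n)\). Since \(\varepsilon\) is arbitrary, (i) follows.

(ii) Now \(\Gamma_w\) is even and \(2\pi\)-periodic, so \(\Gamma_w(t)\le1-\delta'\) for \(n^{-1/4}\le|t|\le2\pi-1\). Let \(f\) equal one for \(|t|\le2\), vanish for \(|t|\ge2\pi-2\), and be linear in between. Its \(2\pi\)-translates sum to one, so
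\[
P(S_n=y)=\frac1{2\pi}\int e^{-\mathrm ity}\varphi_n(t)f(t)\,dt.
\]
Use the same partition of unity. The central terms give \(\sigma_n^{-1}\Psi_{2,n}'(y/\sigma_n)+O(n^{-2})\). There are \(O(L)\) other terms, each with \(\|\chi_k\|_1\le C\), and Lemma A.8 applies to each. □

### A.3 Proof of Theorem 2

Write \(h=h_{\max}\). Let \(Y_i\) be the \(i\)-th summand in (1.1), and put \(\xi_i=Y_i-EY_i\), \(I_i=I\{X_i\le x\}\) and \(D_i=Y_i-I_i\). The variable \(D_i\) vanishes unless some coordinate of \(X_i\) is within \(h\) of the corresponding coordinate of \(x\). By (A3),
\[
P(D_i\ne0)\le Ch,\qquad P(D_i\ne0,D_l\ne0)\le Ch^2\quad(i\ne l). \tag{A.17}
\]

**Lemma A.9** *Under (A1), (A3) and (A4), \(V(x)>0\). For small \(h\), the variables \(\xi_i\) satisfy (A2), and \(\Gamma_{\lfloor1/h\rfloor}(t)\le1-\delta\) for all \(|t|\ge1\). The constants do not depend on \(h\).*

**Proof.** If \(V(x)=0\), the variances of \(\sum_{i\le n}I_i\) are bounded. Then \(I_0-F(x)=Z\circ T-Z\) for some real \(Z\in L^2\) (Ibragimov and Linnik, 1971, Chapter 18). So \(e^{2\pi\mathrm iZ}\) is an eigenfunction of the shift with eigenvalue \(e^{-2\pi\mathrm iF(x)}\). By (A3), \(0<F(x)<1\), which contradicts mixing.

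The lag-\(l\) covariances of \(Y_i\) and \(I_i\) differ by at most \(C\min(h,e^{-\lambda_0|l|})\). Hence \(V\to V(x)\), and (A2) holds.

Choose a closed interval, not containing zero, on which \(K>0\). Restrict the scaled coordinate with the largest bandwidth to this interval, and restrict each other coordinate to \([x_\alpha-c_0,x_\alpha-c_0/2]\). By (A3), the law of \(D_0\) then dominates \(ch\) times Lebesgue measure on a fixed interval. Thus, for some \(c_1>0\),
\[
P(|e^{\mathrm itD_0}-1|\ge c_1)\ge c_1h,\qquad|t|\ge1. \tag{A.18}
\]

Let \(t_0,\delta_0\) be the constants of Lemma A.2(b) for the centered indicators. By Dirichlet's theorem, some multiple \(qt\) with \(1\le q\le\lceil2\pi/t_0\rceil\) is within \(t_0\) of \(2\pi\mathbb Z\). By Lemma A.2(a), it therefore suffices to treat \(|t|\ge1\) of the form \(t=2\pi k+s\) with \(|s|\le t_0\). Up to a constant phase, \(e^{\mathrm itS_g}\) equals
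\[
\Theta_g=e^{\mathrm isS_g^I}\prod_{i\le g}e^{\mathrm itD_i},\qquad S_g^I=\sum_{i\le g}\{I_i-F(x)\}.
\]

If \(s^2\ge C_1h\), take \(g=\lceil s^{-2}\rceil\). By (A.17),
\[
\Gamma_g(t)\le1-\delta_0+Cgh\le1-\delta_0/2
\]
for a large fixed \(C_1\), and also \(g\le1/h\).

If \(s^2<C_1h\), take \(g=\lfloor a/h\rfloor\) for a small fixed \(a>0\). The fourth moment bound gives \(P(|sS_g^I|>c_1/4)\le Ca^2\). With probability at least \(1-Ca\), all of \(D_1,\dots,D_g\) vanish. With probability at least \(c_1a/2-Ca^2\), exactly one is nonzero and it satisfies the inequality in (A.18). For small \(a\), therefore,
\[
P(|\Theta_g-1|\le c_1/4)\ge\tfrac12,\qquad P(|\Theta_g-1|\ge3c_1/4)\ge c_1a/4.
\]
Hence \(1-|\varphi_g(t)|^2=\operatorname{var}\Theta_g\ge c\). Apply (A.2) with end blocks of length \(\lceil h^{-1/4}\rceil\). Its last two terms are \(O(h^{1/4})\), and the total length is at most \(1/h\). Monotonicity of \(\Gamma_m\) completes the proof. □

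**Proof of Theorem 2.** By (A4), \(\lfloor1/h\rfloor\le n^{1-\eta}\). Apply Lemma A.9 and Theorem 1(i). □

### A.4 Proof of Theorem 3

**Lemma A.10** *The functions \(D_J\) in (3.1) are the densities of a stationary one-dependent sequence, any \(n-1\) terms of which are independent with law \(P_0\). The conditional density of one term given all the others lies between \(1-e/4\) and \(1+e/4\).*

**Proof.** Write \(D_N=D_{[1,N]}\). Then \(D_N=1\) for \(N<n\), and
\[
D_N=D_{N-1}+\psi_{(N-n,N]}D_{N-n},\qquad N\ge n.
\]
We claim that \(D_N\ge(1-1/n)D_{N-1}>0\). If this holds for smaller indices, then \(D_{N-n}\le eD_{N-1}\), and the claim follows because \(e<4\). The same inequality holds when an index is added on the left.

Integrating out \(x_i\) removes exactly the families that cover \(i\). It turns \(D_{[a,b]}\) into \(D_{[a,i-1]}D_{[i+1,b]}\). This proves consistency, one-dependence and the independence of any \(n-1\) terms. Stationarity is immediate from (3.1).

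The ratio \(D_{[a,b]}/(D_{[a,i-1]}D_{[i+1,b]})\) equals one plus at most \(n\) terms, one for each interval covering \(i\). By the claim, each is at most \(e/(4n)\) in modulus. Martingale convergence gives the last assertion. □

**Proof of Theorem 3.** (i) Let \(P_0\) be uniform on \([0,1]\), and put \(\xi(y)=\tilde K((y-1/2)/h)-1/2\). By symmetry, its characteristic function \(\varphi\) is real. It equals \(\cos(t/2)+O(h)\), so it has a zero \(t_n\in(3,4)\). The law of \(\xi\) dominates \(ch\) times a fixed uniform law. Thus \(|\varphi(2t_n)|\le1-ch\), and \(\varphi(2t_n)^n\to0\).

Apply Lemma A.10 with \(\zeta=e^{\mathrm it_n\xi}\). Consider
\[
f(y)=\cos(t_ny)\big(1-|y|/(An^{1/2})\big)_+,
\]
where \(A\) is a large constant. With \(E_0\) denoting expectation under independence,
\[
Ef(S_n)-E_0f(S_n)\ge\frac1{4n}\Big\{\frac{1+\varphi(2t_n)^n}{2}-\frac{E_0|S_n|}{An^{1/2}}\Big\}\ge\frac cn.
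\]
The total variation of \(f\) is \(O(n^{1/2})\). Integration by parts shows that the two cdfs differ somewhere by at least \(cn^{-3/2}\).

(ii) Put \(a_1=0\), \(n_k=2^{2^{a_k}}+1\) and \(a_{k+1}=a_k+n_k\). For each \(k\), let \(\{N_i^{(k)}\}_i\) be the sequence of Lemma A.10 with \(n=n_k\), \(P_0\) uniform on \(\{0,\dots,2^{n_k}-1\}\), and \(\zeta(y)=\exp(2\pi\mathrm iy/2^{n_k})\). Take these sequences to be independent, and define
\[
X_i=\sum_k2^{-a_{k+1}}N_i^{(k)},\qquad\xi_i=X_i-\tfrac12.
\]
Thus \(N_i^{(k)}\) supplies the binary digits of \(X_i\) in positions \(a_k+1,\dots,a_{k+1}\). The \(X_i\) are stationary, one-dependent, uniform and pairwise independent, so \(V=1/12\).

By Lemma A.10, each digit of \(X_0\) takes each of its two values with conditional probability at least \((1-e/4)/2\), given all other digits of all the \(X_i\). For \(|t|\ge1\), choose a digit position \(a\ge1\) with \(1/2\le|t|2^{-a}<1\). Averaging over that digit proves the stated Cramér condition.

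Put \(t_k=2\pi2^{a_k}=O(\log n_k)\). Then \(e^{\mathrm it_kX_i}=\zeta(N_i^{(k)})+O(2^{-n_k})\). Since \(\int\zeta\,dP_0=\int\zeta^2dP_0=0\),
\[
|\varphi_{n_k}(t_k)|=\frac{1+o(1)}{8n_k}. \tag{A.19}
\]

Let \(\Delta_n(y)\) be the difference between \(P(S_n\le y)\) and an Edgeworth expansion of fixed length. Suppose \(\sup|\Delta_n|=O(n^{-3/2-c})\). By Lemma A.1, the integral of \(|\Delta_n|\) over \(|y|>n^{1/2+c/2}\) is negligible. Hence \(\|\Delta_n\|_1=O(n^{-1-c/2})\). The Fourier–Stieltjes transform of the expansion is negligible at \(t_k\), so integration by parts gives \(\varphi_{n_k}(t_k)=O(t_kn_k^{-1-c/2})\). This contradicts (A.19). □
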